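\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{On the number of concave pieces needed for polynomials with few positive Hessian eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic with $k$ positive Hessian eigenvalues can be approximated within $\epsilon$ over a bounded set by a maximum of $O(\epsilon^{-k/2})$ concave functions, in any dimension $n$. We show that this fails badly for polynomials of higher degree, however the concave pieces are chosen. With $c>0$ an absolute constant, we construct (a) a convex body in $\R^n$ and a quartic, with at most two positive Hessian eigenvalues at each point of the body, that needs $\Omega(\epsilon^{-cn})$ pieces there, and (b) for $n\ge2$ and $700\ln n\le k\le n$, a polynomial with at most $k$ positive Hessian eigenvalues at each point of $\R^n$ that needs $\Omega(\epsilon^{-c\sqrt{nk}/\ln(2n/k)})$ pieces over the cube. The first exponent is the largest possible up to a constant factor, and the second can be exponential in $k$.
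\end{abstract}

A function $p:\R^n\to\R$ is called piecewise-concave \cite{Zangwill} if
\begin{equation}
p(x)=\max_{i=1,\dots,n_p}p_i(x)
\end{equation}
for some concave pieces $p_i:\R^n\to\R$. With global optimization in view, Bunin \cite[Theorem 1]{Bunin} proved that such functions approximate any $\mathcal C^2$ function $f$ uniformly over a bounded domain. We are interested in the cost of doing so. For a compact set $\X$, let $N(f,\X,\epsilon)$ be the least $n_p$ with which one can achieve
\begin{equation}
\max_{x\in\X}|f(x)-p(x)|\le\epsilon .
\end{equation}

Bunin's proof makes $f+\mu\|x\|^2$ convex and replaces this function by a maximum of affine ones. Tangent planes on a grid then give
\begin{equation}\label{eq:standard}
N(f,\X,\epsilon)=O(\epsilon^{-n/2}).
\end{equation}
Gaubert, McEneaney and Qu \cite{GMQ} showed that pieces of this form can do no better when $f+\mu\|x\|^2$ is strongly convex. However, the construction also spends pieces on directions in which $f$ is already concave. Call the number of positive eigenvalues of $\nabla^2f(x)$ the \emph{index} of $f$ at $x$. By optimizing the D.C. (difference of convex) decomposition, Pirani \cite{Pirani} recently replaced $n$ in (\ref{eq:standard}) by the least rank of a constant positive semidefinite matrix that dominates $\nabla^2 f$ over $\conv\X$. This rank equals the index for quadratics, and over small balls around a point with nonsingular Hessian, but it can be larger \cite[Example 5.4]{Pirani}. The lower bounds in both works concern pieces that share a prescribed concave part. For arbitrary pieces, restricting $f$ to a slice where it is strongly convex shows that index $k$ at an interior point forces $\Omega(\epsilon^{-k/2})$ pieces. We have not found a larger lower bound for any polynomial in the literature.

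It is therefore natural to ask whether the exponent $n/2$ can be lowered to $k/2$, or at least to some function of $k$, for polynomials whose index never exceeds $k$ over a convex domain. It cannot. We give four examples, with $c>0$ denoting an absolute constant:

\begin{enumerate}
\item an explicit quartic in $d(d+3)/2$ variables, of index at most $2$ over a particular convex body, whose exponent there is exactly $d/4$ for $d\ge7$;
\item a quartic in $n$ variables, of index at most $2$ over a particular convex body, whose exponent there is at least $cn$;
\item an explicit quartic of index at most $2$ on all of $\R^9$ whose exponent over the cube is at least $3/2$;
\item for $n\ge2$ and $700\ln n\le k\le n$, a polynomial of index at most $k$ on all of $\R^n$ whose exponent over the cube is at least $c\sqrt{nk}/\ln(2n/k)$.
\end{enumerate}

Norms are Euclidean, the cube is $[-1,1]^n$, and a convex body is a compact convex set with nonempty interior. The constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $f$ and $\X$. All four examples have the form
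\begin{equation}\label{eq:form}
f(z,w)=-\phi(y),\qquad y=w-q(z),\qquad (z,w)\in\R^d\times\R^j,
\end{equation}
where the components of $q:\R^d\to\R^j$ are quadratic forms and $\phi$ is a polynomial with $\phi(0)=0$. We call a compact set $S\subset\R^d$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\phi\left(q\left(\tfrac12(z-z')\right)\right)\le2\epsilon,\qquad\forall z,z'\in S .
\end{equation}
The second part of the following lemma is a midpoint argument of the kind used by Lubin, Vielma and Zadik \cite{LVZ}.

\begin{lemma}[Hessian and midpoints]\label{lem}
Let $f$ be given by (\ref{eq:form}).
\begin{enumerate}
\item[(i)] The Hessian of $f$ at $(z,w)$ is congruent to the quadratic form
\begin{equation}\label{eq:hess}
(u,v)\mapsto 2\nabla\phi(y)^Tq(u)-v^T\nabla^2\phi(y)v .
\end{equation}
\item[(ii)] If $B\subset\R^d$ is a closed ball and $\X\supset\conv\{(z,q(z)):z\in B\}$, then $B$ is a union of $N(f,\X,\epsilon)$ admissible sets.
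\end{enumerate}
\end{lemma}

\begin{proof}
Along the line $(z+\tau u,w+\tau\tilde v)$, the argument of $\phi$ is $y+\tau v-\tau^2q(u)$, where $v=\tilde v-Dq(z)u$. Differentiating twice at $\tau=0$ gives (\ref{eq:hess}). The linear map $(u,\tilde v)\mapsto(u,v)$ is invertible, which proves (i).

For (ii), let $p$ approximate $f$ within $\epsilon$. Since $f(z,q(z))=0$, the compact sets
\[
S_i=\{z\in B:p_i(z,q(z))\ge-\epsilon\}
\]
cover $B$. Take $z,z'\in S_i$ and let $x\in\X$ be the midpoint of $(z,q(z))$ and $(z',q(z'))$. Concavity gives $p_i(x)\ge-\epsilon$, and so $f(x)\ge-2\epsilon$. At $x$ we have
\[
y=\tfrac12q(z)+\tfrac12q(z')-q\left(\tfrac12(z+z')\right)=q\left(\tfrac12(z-z')\right),
\]
so that $S_i$ satisfies (\ref{eq:adm}).
\end{proof}

The task is thus to make $\phi(q(u))$ positive in many directions $u$, while each single form $\nabla\phi(y)^Tq(\cdot)$ has few positive eigenvalues. The first example does this using the fact that at most one eigenvalue of a positive semidefinite matrix can exceed half of its trace. Its domain is the lifted set familiar from Shor's relaxation \cite{Shor}.

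\begin{theorem}[An explicit quartic of index at most two]\label{thm:explicit}
For $z\in\R^d$ and a symmetric $d\times d$ matrix $W$, put $M=W-zz^T$ and
\begin{equation}
f(z,W)=\tfrac12(\tr M)^2-\tr (M^2),\qquad \X=\{(z,W):M\succeq0,\ \tr W\le1\}.
\end{equation}
Then $\X$ is a convex body, $f$ has index at most $2$ at every point of $\X$, and
\begin{equation}\label{eq:lower1}
N(f,\X,\epsilon)\ge(4\epsilon)^{-d/4},\qquad\forall\epsilon>0 .
\end{equation}
If $d\ge7$, then also $N(f,\X,\epsilon)=O(\epsilon^{-d/4})$.
\end{theorem}

\begin{proof}
The set $\X$ is compact and has interior points. It is convex because $M\succeq0$ is equivalent to $\left(\begin{smallmatrix}1&z^T\\z&W\end{smallmatrix}\right)\succeq0$. The function has the form (\ref{eq:form}) with $q(z)=zz^T$ and $\phi(M)=\tr(M^2)-\frac12(\tr M)^2$, and (\ref{eq:hess}) becomes
\begin{equation}\label{eq:hess1}
(u,V)\mapsto4u^T\left(M-\tfrac12(\tr M)I\right)u+\left[(\tr V)^2-2\tr(V^2)\right].
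\end{equation}
For $M\succeq0$ the form in $u$ has at most one positive eigenvalue. The form in $V$ is negative definite on the hyperplane $\tr V=0$. The index is therefore at most $2$ over $\X$.

Since $\phi(q(u))=\frac12\|u\|^4$, an admissible set has diameter at most $2(4\epsilon)^{1/4}$. By the isodiametric inequality, its volume is at most $(4\epsilon)^{d/4}$ times that of the unit ball $B$. Lemma \ref{lem}(ii) now gives (\ref{eq:lower1}).

For the upper bound, call a compact convex set a $\delta$-cell if $f$ is within $\delta$ of a continuous concave function on it. We use three properties.

\begin{enumerate}
\item A cover of $\X$ by $\epsilon$-cells yields an approximation with one piece per cell. Indeed, let $E$ be a cell meeting $\X$, let $g$ be its concave function, and let $\kappa$ be a Lipschitz constant of $f$ over $\X$. The function
\[
x\mapsto\max_{a\in E\cap\X}\left(g(a)-\kappa\|x-a\|\right)
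\]
is finite and concave on the whole space. It is at least $f-\epsilon$ on $E\cap\X$ and at most $f+\epsilon$ on $\X$.

\item The compact set $K=\{\|z\|\le1,\ M\succeq0,\ \frac14\le\tr M\le1\}$ is covered by $O(1+\delta^{-3/2})$ $\delta$-cells. At a point of $K$, at most two eigenvalues of $M$ are $\ge\frac12\tr M$. By (\ref{eq:hess1}), the Hessian there is negative definite on a subspace of codimension $3$. Let $P$ be the orthogonal projection with this subspace as its kernel. For large $\mu$ we have $\nabla^2f-2\mu P\prec0$ at the point, and hence on a closed ball around it. A grid in the range of $P$ cuts this ball into $O(1+\delta^{-3/2})$ convex slices, each satisfying $\mu\|P(x-x_0)\|^2\le\delta$ for some $x_0$. Each slice is a $\delta$-cell, as $f-\mu\|P(x-x_0)\|^2$ is concave on it. Finitely many balls, chosen independently of $\delta$, cover $K$.

\item For $a\in\R^d$ and $r>0$, the invertible affine map
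\[
T_{a,r}(z,W)=\left(a+rz,\ aa^T+r(az^T+za^T)+r^2W\right)
\]
multiplies $M$ by $r^2$ and $f$ by $r^4$. It thus maps $\delta$-cells to $r^4\delta$-cells.
\end{enumerate}

Let $K_0=\conv\{\|z\|\le1,\ M\succeq0,\ \tr M\le1\}$, and let $C_0\ge1$ bound $|f|$ over $K_0$. For $\epsilon<1$, let $r_0$ be the largest power of $\frac12$ with $C_0r_0^4\le\epsilon$. Every point of $\X$ has $\|z\|\le1$ and $\tr M\le1$. At each scale $r$, let $a$ range over an $r$-net of $B$ with $O(r^{-d})$ points.

The part of $\X$ where $\tr M\le r_0^2$ is covered by the sets $T_{a,r_0}(K_0)$, which are $\epsilon$-cells with $g=0$. For $r=1,\frac12,\dots,2r_0$, the part where $r^2/4\le\tr M\le r^2$ is covered by the sets $T_{a,r}(K)$. Since $\epsilon/r^4<C_0$, Properties 2 and 3 cover each of these by $O(r^6\epsilon^{-3/2})$ $\epsilon$-cells. For $d\ge7$ the total is
\[
O\Big(r_0^{-d}+\epsilon^{-3/2}\sum_r r^{6-d}\Big)=O(\epsilon^{-d/4}),
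\]
and Property 1 completes the proof.
\end{proof}

This already rules out an exponent that depends only on the index and the degree. The exponent obtained is of order $\sqrt n$, because the matrix $W$ takes up most of the variables. To reach order $n$, we keep only $O(d)$ random linear measurements of $W$. The estimate (\ref{eq:rip}) that permits this is a form of the restricted isometry property for low-rank matrices \cite{CP}, and we include its standard proof.

\begin{theorem}[Index two with an exponent proportional to the dimension]\label{thm:linear}
There is an absolute constant $c>0$ with the following property. For every $n\ge2$ there exist a convex body $\X\subset\R^n$ and a quartic $f$ such that $|f|\le1$ over $\X$, the index of $f$ is at most $2$ at every point of $\X$, and
\begin{equation}
N(f,\X,\epsilon)\ge(20\epsilon)^{-cn},\qquad\forall\epsilon\in\left(0,\tfrac1{20}\right].
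\end{equation}
\end{theorem}

\begin{proof}
Fix $d\ge1$ and put $m=11000d$. We first find a map $A:\R^d\to\R^m$, with quadratic forms as components, such that
\begin{equation}\label{eq:rip}
\left|A(u)^TA(v)-(u^Tv)^2\right|\le\tfrac15\|u\|^2\|v\|^2,\qquad\forall u,v\in\R^d .
\end{equation}
Let $G_1,\dots,G_m$ be $d\times d$ matrices with independent standard normal entries, and consider the $4$-linear form
\[
\Delta(u,u',v,v')=\frac1m\sum_{i=1}^m(u^TG_iu')(v^TG_iv')-(u^Tv)(u'^Tv').
\]
For fixed unit vectors, the two factors in each summand are jointly normal, with unit variances and covariance $\rho=(u^Tv)(u'^Tv')$. Hence $\Delta$ is distributed as
\[
\tfrac{1+\rho}2(Y-1)-\tfrac{1-\rho}2(Y'-1),
\]
where $mY$ and $mY'$ are $\chi^2_m$ variables. The tail bound $\Pr(|Y-1|>\tau)\le2e^{-m\tau^2/8}$, valid for $0<\tau<1$, gives $\Pr(|\Delta|>\frac1{10})\le4e^{-m/800}$.

The unit sphere has a $\frac18$-net of at most $17^d$ points, and $4\cdot17^{4d}e^{-m/800}<1$. Some choice of the $G_i$ therefore has $|\Delta|\le\frac1{10}$ on all quadruples from the net. Let $\|\Delta\|$ be the maximum of $|\Delta|$ over all unit vectors. Moving the four arguments to the net one at a time gives $\|\Delta\|\le\frac1{10}+\frac48\|\Delta\|$, that is, $\|\Delta\|\le\frac15$. So (\ref{eq:rip}) holds for $A(u)=m^{-1/2}(u^TG_iu)_{i=1}^m$.

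With $B$ the unit ball of $\R^d$, now define $f$ by (\ref{eq:form}) with
\begin{equation}
q(z)=\left(\|z\|^2,A(z)\right),\qquad\phi(t,\xi)=\|\xi\|^2-\tfrac7{10}t^2,
\end{equation}
and let $\X_0=\conv\{(z,q(z)):z\in B\}$. At a convex combination $(z,w)=\sum_i\lambda_i(z_i,q(z_i))\in\X_0$ we have
\[
y=(t,\xi)=\sum_iq(u_i),\qquad u_i=\sqrt{\lambda_i}\,(z_i-z).
\]
Put $M=\sum_iu_iu_i^T\succeq0$, so that $t=\tr M=\sum_i\lambda_i\|z_i\|^2-\|z\|^2\le1$. The following properties hold.

\begin{enumerate}
\item $|f|\le1$ over $\X_0$, since (\ref{eq:rip}) gives $\|\xi\|\le\sum_i\|A(u_i)\|\le\sqrt{6/5}\,t$.

\item The index is at most $2$ over $\X_0$. The matrix $-\nabla^2\phi$ has one positive eigenvalue, and by (\ref{eq:rip})
\begin{align*}
\tfrac12\nabla\phi(y)^Tq(u)&=\sum_iA(u_i)^TA(u)-\tfrac7{10}t\|u\|^2\\
&\le u^TMu+\left(\tfrac15-\tfrac7{10}\right)t\|u\|^2
=u^T\left(M-\tfrac12(\tr M)I\right)u .
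\end{align*}
The last form has at most one positive eigenvalue, and so does any form below it. Lemma \ref{lem}(i) gives the claim.

\item $N(f,\X_0,\epsilon)\ge(20\epsilon)^{-d/4}$. Indeed, (\ref{eq:rip}) gives $\phi(q(u))\ge\frac1{10}\|u\|^4$, so an admissible set has diameter at most $2(20\epsilon)^{1/4}$. The isodiametric inequality and Lemma \ref{lem}(ii) apply as before.
\end{enumerate}

The affine hull of $\X_0$ is $\R^d\times\operatorname{span}q(\R^d)$. Its dimension $n_0$ is at most $11002d$, and equals $2$ when $d=1$. Given $n\ge2$, take $d=\max\{1,\lfloor n/11002\rfloor\}$, so that $n_0\le n$ and $d\ge n/22004$. Restrict $f$ to the affine hull, which cannot raise the index. Then set $\X=\X_0\times[0,1]^{n-n_0}$, with $f$ independent of the added variables. An approximation over $\X$ restricts to one over $\X_0\times\{0\}$, so the theorem holds with $c=10^{-5}$.
\end{proof}

We have not tried to optimize $c$. Together with (\ref{eq:standard}), the theorem determines the order of the worst exponent: for each $k\ge2$, over convex bodies in $\R^n$ and polynomials of index at most $k$ on them, it lies between $cn$ and $n/2$. Note also that the number of pieces is exponential in $n$ already at the fixed accuracy $\epsilon=1/40$.

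In both examples so far, the index is controlled only over $\X$, and the points that cause the difficulty lie on the boundary of $\X$. We next require the bound on the index to hold on the whole space, so that the shape of the domain plays no part. The exponent $k/2$ still fails, even in nine variables. The example comes from the skew-symmetric $3\times3$ matrices, the classical matrix space whose noncommutative rank exceeds its rank \cite{FR}.

\begin{theorem}[A quartic of index at most two on the whole space]\label{thm:cross}
For $z_1,z_2,w\in\R^3$, let
\begin{equation}
f(z_1,z_2,w)=-\|w-z_1\times z_2\|^2 .
\end{equation}
Then $f$ has index at most $2$ at every point of $\R^9$, and $N(f,\X,\epsilon)=\Omega(\epsilon^{-3/2})$ for every compact neighborhood $\X$ of the origin.
\end{theorem}

\begin{proof}
Here $q(z)=z_1\times z_2$ and $\phi(y)=\|y\|^2$. The part of (\ref{eq:hess}) in $v$ is negative definite, and the part in $u\in\R^6$ is $4y^T(u_1\times u_2)$. The latter is zero if $y=0$. Otherwise it vanishes on the $4$-dimensional subspace where $u_1$ is parallel to $y$. In either case it has at most two positive eigenvalues.

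Let $S$ be admissible, which here means that
\begin{equation}\label{eq:cross}
\|(z_1-z_1')\times(z_2-z_2')\|\le\delta:=4\sqrt{2\epsilon},\qquad\forall z,z'\in S .
\end{equation}
Fix $(a_0,b_0)\in S$, and consider the translated projection and fiber
\[
U=\{z_1-a_0:z\in S\},\qquad F=\{b:(a_0,b_0+b)\in S\}.
\]
Applying (\ref{eq:cross}) with $z'=(a_0,b_0)$ and with $z'=(a_0,b_0+b)$, and subtracting, gives $\|a\times b\|\le2\delta$ for all $a\in U$ and $b\in F$.

Let $\alpha$ and $\beta$ be the largest norms of points of $U$ and $F$. If both are positive, then $F$ lies in a cylinder of radius $2\delta/\alpha$ and length $2\beta$, and $U$ lies in one of radius $2\delta/\beta$ and length $2\alpha$. The sets $U$ and $F$ also lie in balls of radii $\alpha$ and $\beta$. Hence, for an absolute constant $C$,
\[
\vol U\cdot\vol F\le C\min\left\{\frac{\delta^4}{\alpha\beta},\ (\alpha\beta)^3\right\}\le C\delta^3 .
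\]
If $\alpha\beta=0$, the product of the volumes is zero. The fiber was arbitrary, so Fubini's theorem gives $\vol S\le C\delta^3$. It remains to apply Lemma \ref{lem}(ii) to a small ball around the origin.
\end{proof}

For larger $k$, the gap becomes exponential. Two things change in the construction. First, $\phi$ is taken to be a sum of odd powers, so that its gradient stays in one convex cone for all $y$. It depends on only logarithmically many variables, which is possible thanks to nearly orthogonal vectors as in \cite{JL}. Second, admissible sets need no longer have small diameter, and their volume is bounded by an isoperimetric argument repeated over all scales. The square root that results is akin to the one in the surface area of periodic foams \cite{KORW}.

\begin{theorem}[Small index on the whole space]\label{thm:global}
There are absolute constants $c,C>0$ with the following property. If $n\ge2$ and $k$ are integers with $700\ln n\le k\le n$, then there is a polynomial $f$, of degree at most $C\ln(2n/k)$ and of index at most $k$ at every point of $\R^n$, such that
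\begin{equation}
N(f,\X,\epsilon)=\Omega\left(\epsilon^{-c\sqrt{nk}/\ln(2n/k)}\right)
\end{equation}
for every compact neighborhood $\X$ of the origin.
\end{theorem}

\begin{proof}
Let $s\ge1$ and $L\ge2$ be integers, to be chosen at the end. Put $m=\lceil324\ln L\rceil$, and let $D$ be the least odd integer with $(5/4)^D\ge2L$.

There exist unit vectors $\theta_1,\dots,\theta_L\in\R^m$ with $|\theta_i^T\theta_l|\le\frac19$ for $i\ne l$. Indeed, draw them independently and uniformly from $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality, the probability that some pair fails is at most $L(L-1)e^{-m/162}<1$. The linear forms $\ell_i(t,\xi)=\frac92\theta_i^T\xi-\frac32t$ on $\R^{1+m}$ then satisfy
\begin{equation}\label{eq:code}
\ell_i(1,\theta_i)=3,\qquad-2\le\ell_i(1,\theta_l)\le-1\quad(i\ne l).
\end{equation}
Split $z\in\R^{sL}$ into blocks $z_1,\dots,z_L\in\R^s$, and write $z_{-l}$ for $z$ with block $l$ removed. Define $f$ by (\ref{eq:form}) with
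\begin{equation}
q(z)=\sum_{l=1}^L\|z_l\|^2(1,\theta_l),\qquad\phi(y)=\sum_{i=1}^L\ell_i(y)^D .
\end{equation}
Let $S$ be a nonempty admissible set. Denote its closed $r$-neighborhood by $S_r$, and let $V(r)=\vol S_r$. Put $h=2(2\epsilon)^{1/(2D)}$, with $\epsilon$ so small that $h<1$. We establish three properties.

\begin{enumerate}
\item The index of $f$ is at most $3s+m+1$ everywhere.

Since $D$ is odd, the numbers $\rho_i=D\ell_i(y)^{D-1}$ are nonnegative for every $y$. By (\ref{eq:code}),
\[
\nabla\phi(y)^Tq(u)=\sum_l\|u_l\|^2\sum_i\rho_i\ell_i(1,\theta_l)
\le\sum_l\Big(4\rho_l-\sum_i\rho_i\Big)\|u_l\|^2 .
\]
At most three of the $\rho_l$ can exceed a quarter of their sum, so this form has at most $3s$ positive eigenvalues. The other part of (\ref{eq:hess}) involves only $m+1$ variables.

\item If $r\ge h$, any two points of $S_r$ that differ in only one block are at distance at most $8r$.

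Suppose first that a vector $u$ satisfies $\|u_l\|\ge3\|u_{-l}\|$. Then (\ref{eq:code}) gives
\[
\ell_l(q(u))\ge\tfrac{25}9\|u_l\|^2,\qquad\ell_i(q(u))\ge-\tfrac{20}9\|u_l\|^2\quad(i\ne l).
\]
Odd powers are increasing, and so
\[
\phi(q(u))\ge\left(\tfrac{25}9\right)^D\left(1-L\left(\tfrac45\right)^D\right)\|u_l\|^{2D}\ge\|u_l\|^{2D}.
\]
By (\ref{eq:adm}), every difference $e$ of two points of $S$ therefore satisfies
\begin{equation}\label{eq:cone}
\|e_l\|\le\max\{3\|e_{-l}\|,\ h\},\qquad l=1,\dots,L .
\end{equation}
Now let $a,b\in S_r$ have $a_{-l}=b_{-l}$. Choose points of $S$ within $r$ of $a$ and of $b$, and let $e$ be their difference. Then $\|e_{-l}\|\le2r$, so that $\|e_l\|\le6r$ by (\ref{eq:cone}), and $\|a-b\|=\|a_l-b_l\|\le8r$.

\item With $\beta=s\sqrt L/8$, we have
\begin{equation}\label{eq:growth}
V(r)\ge(1+\beta\eta)\,V((1-\eta)r),\qquad\forall r\ge h,\ \eta\in(0,1).
\end{equation}

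Consider the $1$-Lipschitz function
\[
g(z)=\min\left\{\eta r,\ \max\{0,\ r-\operatorname{dist}(z,S)\}\right\},
\]
which vanishes outside $S_r$ and equals $\eta r$ on $S_{(1-\eta)r}$. Its gradient is zero almost everywhere on both of these sets, whence
\begin{equation}\label{eq:g}
\int g\ge\eta r\,V((1-\eta)r),\qquad\int\|\nabla g\|\le V(r)-V((1-\eta)r).
\end{equation}
Fix $l$ and $z_{-l}$, and write $\nabla_l$ for the gradient in block $l$. If the corresponding section of $S_r$ contains a point $a$, then integration by parts in $\R^s$ and Property 2 give
\[
s\int g\,dz_l=-\int(z_l-a_l)^T\nabla_lg\,dz_l\le8r\int\|\nabla_lg\|\,dz_l .
\]
If the section is empty, the first and last terms are zero. Integrating over $z_{-l}$, summing over $l$, and using the Cauchy--Schwarz inequality, we obtain
\[
sL\int g\le8r\int\sum_l\|\nabla_lg\|\le8r\sqrt L\int\|\nabla g\| .
\]
Combining this with (\ref{eq:g}) proves (\ref{eq:growth}).
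\end{enumerate}

For a positive integer $T$, take $\eta=1-h^{1/T}$ and apply (\ref{eq:growth}) at the radii $(1-\eta)^i$, $i=0,\dots,T-1$. This gives $V(1)\ge(1+\beta\eta)^TV(h)$. As $T\to\infty$ we have $T\eta\to\ln(1/h)$, and therefore
\[
\vol S\le V(h)\le h^\beta V(1).
\]
When $S$ lies in a fixed small ball $B$ around the origin, $V(1)$ is bounded independently of $S$ and $\epsilon$. Lemma \ref{lem}(ii) then yields
\begin{equation}\label{eq:raw}
N(f,\X,\epsilon)=\Omega(h^{-\beta})=\Omega\left(\epsilon^{-s\sqrt L/(16D)}\right).
\end{equation}

Finally, choose $s=\lfloor k/6\rfloor\ge k/12$ and $L=\lfloor n/(2s)\rfloor$. Then
\[
3\le L\le6n/k\le n,\qquad m+1\le324\ln n+2\le k/2 .
\]
The index is at most $3s+m+1\le k$, and the number of variables is $sL+m+1\le n$. We bring this number up to $n$ by appending zero components to $q$, on which $\phi$ does not depend. Since $L\ge n/(4s)$, we have $s\sqrt L\ge\sqrt{nk}/7$. Also $D\le2+\ln(12n/k)/\ln(5/4)$, which is at most a constant multiple of $\ln(2n/k)$. The degree of $f$ is at most $2D$, and (\ref{eq:raw}) gives the stated bound.
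\end{proof}

Taking $n=\lfloor e^{k/700}\rfloor$ shows that, for all large $k$, a polynomial of index at most $k$ on the whole space can have exponent at least $e^{k/1500}$ over the cube. Two cases are not settled by these results. We do not know whether the exponent is bounded independently of $n$ for polynomials of index at most one over a convex body. Nor do we know this for polynomials whose index is at most a fixed $k\ge1$ on all of $\R^n$, although any such bound would have to grow at least exponentially in $k$.

A choice among $n_p$ pieces can be encoded by $\lceil\log_2n_p\rceil$ binary variables, and one might hope to do better with general integer variables and auxiliary continuous ones. The parity argument of \cite{LVZ} shows that the lower bounds persist in this larger model.

\begin{corollary}[Mixed-integer convex relaxations]
Let $f$ and $\X$ be as in any of Theorems \ref{thm:explicit}--\ref{thm:global}. Let $\mathcal M\subset\R^n\times\R\times\R^{n_c}\times\R^{n_I}$ be convex, and put
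\[
\mathcal R=\{(x,t)\in\X\times\R:(x,t,\xi,\zeta)\in\mathcal M\text{ for some }\xi\in\R^{n_c},\ \zeta\in\mathbb Z^{n_I}\}.
\]
Suppose that $\mathcal R$ contains the graph of $f$ over $\X$ and that $t\le f(x)+\epsilon$ on $\mathcal R$. Then the theorem's lower bound on $N(f,\X,\epsilon)$ is also a lower bound on $2^{n_I}$. In particular, the quartic of Theorem \ref{thm:linear} requires
\begin{equation}
n_I\ge cn\log_2\frac1{20\epsilon}.
\end{equation}
\end{corollary}

\begin{proof}
Let $B$ be the ball used in the proof of the theorem. For each $z\in B$, the point $x=(z,q(z))$ lies in $\X$ (with any added variables set to zero) and has $f(x)=0$. Choose $(x,0,\xi,\zeta)\in\mathcal M$ with $\zeta$ integral, and sort the points $z$ into $2^{n_I}$ classes according to $\zeta$ modulo $2$.

For $z$ and $z'$ in the same class, the midpoint of the chosen points lies in $\mathcal M$ and has an integral last block. Its first two blocks thus lie in $\mathcal R$, which gives
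\[
0\le-\phi\left(q\left(\tfrac12(z-z')\right)\right)+\epsilon .
\]
The closures of the classes are consequently admissible sets that cover $B$. Each of the four lower bounds was obtained by bounding the volume of an admissible subset of $B$, so each applies to this cover as well.
\end{proof}

\end{document}
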